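# Approximate max-flow min-cut through greedy deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short deterministic proof of the approximate max-flow min-cut theorem of Klein, Agrawal, Ravi and Rao. In an undirected network with at most $k$ commodities, the demands can be routed fractionally whenever the capacity of every cut is at least $2(1+\frac12+\cdots+\frac1k)$ times its demand. Beyond linear programming duality and the usual sweep over threshold cuts, the proof needs one elementary inequality about deleting a point from a set. It also yields a deterministic polynomial-time algorithm that approximates the sparsest cut within the same factor.

## 1 Introduction

### Flows and cuts

A network can meet a set of demands only if each cut has enough capacity for the demand that crosses it. In an undirected network this condition is sufficient for one commodity [7, 9] and for two [12], but not in general. Leighton and Rao [15] showed that when all pairs of nodes have the same demand, a logarithmic surplus of capacity is sufficient, and that expanders require it.

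Klein, Agrawal, Ravi and Rao [14] obtained the first such theorem for arbitrary demands. For integral capacities of total $C$ and integral demands of total $D$, they showed that a surplus factor of $O(\log C\log D)$ is enough. They also gave a polynomial-time algorithm for finding a correspondingly sparse cut.

For $k$ commodities, the factor was reduced to $O(\log^2 k)$ [10, 19]. Linial, London and Rabinovich [16] and Aumann and Rabani [1] then reached the optimal order $O(\log k)$ by means of Bourgain's embedding [2]. Günlük [11] showed that $k$ may be taken to be the size of any node set that contains an endpoint of each commodity.

### The theorem

We prove the theorem in this last form, with an explicit constant. Write $H_k=1+\frac12+\cdots+\frac1k$. Flows may be fractional throughout.

**Theorem 1.1** *Let an undirected network have nonnegative capacities and demands, and suppose that some set of $k\ge1$ nodes contains an endpoint of every commodity. If the capacity of every cut is at least $2H_k$ times its demand, then a feasible flow exists.*

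The sources form one such set. For positive integral demands there are at most $D$ of them, so the factor is at most $2+2\ln D$. Theorem 1.1 therefore implies the main theorem of [14], and removes the factor $\log C$. The algorithmic form is Corollary 2.2 below.

The argument is as follows. Duality supplies a metric on the nodes. Start with the set $A$ of sources. Charge each unit of demand the distance from $A$ to its nearer endpoint, capped at half the distance between its endpoints. Now delete the nodes of $A$ one at a time, always choosing the one that raises the total charge least. When $j$ nodes remain, the cuts around $A$ bound the increase by $1/j$ times a fixed quantity. Summing over $j$ gives the theorem.

### Comparison with earlier proofs

The earlier proofs known to us are of three kinds.

- *Region growing* [14, 10, 19] removes balls of small boundary from the graph, and must then deal with demands at many different distances. It loses two logarithms.
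- *Random subsets* [2, 16, 1] give the standard proof of $O(\log k)$; see [4, Appendix D] for a recent account. Terminals are sampled at logarithmically many densities. For each pair one defines a sequence of radii from the sizes of balls, and estimates the probability that a sample meets one ball and misses another.
- *Random trees* [8], which build on [3], use a random order and a random radius to construct partitions at all distance scales. One bounds the probability that a pair is separated at each scale, sums over scales, and extracts a cut from the tree.

In the last two cases, a deterministic algorithm such as that of [14] requires a further derandomization. The proof given here has no scales, no estimates on the sizes of balls, no partitions and no randomness. Lemma 2.2, which is one application of the triangle inequality, takes their place. The greedy procedure that proves the bound is also the algorithm.

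Several ingredients are borrowed. Distances to subsets are the coordinates of Bourgain's embedding. Its usual analysis also telescopes, and also stops at a fixed fraction of the distance between the two points. The sweep in Lemma 2.1 is standard. Maps to the line that preserve distances on average are studied in [17, 20], and are applied to flows and cuts in, for example, [5].

The closest argument comes from a different problem. Chrobak, Kenyon and Young [6] analyze the *reverse greedy* algorithm for $k$-median, which they attribute to Fiat. They observe that each client is affected by only one of the possible deletions, bound the cheapest deletion by the average, and obtain a harmonic sum. We follow that pattern. What we believe to be new is the potential (3) below, and the inequality of Lemma 2.2 that ties it to cuts.

## 2 The approximate max-flow min-cut theorem for undirected networks

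### 2.1 Preliminaries

Let $V$ be a set of $n$ nodes. Each unordered pair $vw$ of distinct nodes has a capacity $\text{CAP}(vw)\ge0$ and a demand $\text{DEM}(vw)\ge0$. A missing edge has capacity zero, and commodities with the same endpoints are merged. Pairs of positive demand are called *demand edges*, and we assume there is at least one. Fix a set $K$ of $k$ nodes that contains an endpoint of every demand edge. In statements about algorithms, the data are rational and $K$ is given.

For $X\subseteq V$, the *cut* $\Gamma(X)$ consists of the pairs with exactly one node in $X$. Its capacity and demand are the sums over these pairs. When its demand is positive, its *ratio* is $\text{CAP}(\Gamma(X))/\text{DEM}(\Gamma(X))$. Let $S$ be the least ratio of a cut. Then

$$S\cdot\text{DEM}(\Gamma(X))\le\text{CAP}(\Gamma(X))\qquad\text{for all }X\subseteq V. \tag{1}$$

For a symmetric function $g$ of two nodes, put

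$$\text{CAP}(g)=\sum_{vw}\text{CAP}(vw)\,g(v,w),\qquad \text{DEM}(g)=\sum_{vw}\text{DEM}(vw)\,g(v,w).$$

We allow a *metric* to place distinct nodes at distance zero.

Let $\lambda$ be the largest number such that $\lambda$ times all the demands can be routed simultaneously within the capacities. A feasible flow exists exactly when $\lambda\ge1$. The only outside result we use is linear programming, in the same role as in [14].

**Fact 2.1 (Duality [13, 18, 21])** *The value $\lambda$ is the minimum of $\text{CAP}(\rho)$ over all metrics $\rho$ on $V$ with $\text{DEM}(\rho)=1$. A minimizing metric can be found in polynomial time.*

Indeed, the dual of the flow program minimizes $\text{CAP}(\ell)$ over lengths $\ell\ge0$ whose shortest-path metric satisfies $\text{DEM}(dist_\ell)\ge1$. Replacing $\ell$ by $dist_\ell$ preserves the constraint and does not raise the objective. Minimizing over metrics is a linear program with $O(n^3)$ constraints.

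The main result of this section converts any metric into a cut.

**Theorem 2.1** *For every metric $\rho$ on $V$ with $\text{DEM}(\rho)>0$, there is a cut of ratio at most*

$$2H_k\,\frac{\text{CAP}(\rho)}{\text{DEM}(\rho)}.$$

*Given $\rho$, such a cut can be found deterministically with $O(kn^2)$ arithmetic operations and comparisons.*

Take $\rho$ to be the minimizer in Fact 2.1. Since also $\lambda\le S$ (the flow between the two sides of a cut must cross it), we obtain two corollaries.

**Corollary 2.1 (Flow versus cut)** *We have $S/(2H_k)\le\lambda\le S$. In particular, $S\ge 2H_k$ implies $\lambda\ge1$, which is Theorem 1.1.*

**Corollary 2.2 (Finding a sparse cut)** *A deterministic polynomial-time algorithm finds a cut of ratio at most $2H_k\lambda$, and hence at most $2H_kS$.*

The capacity utilization of [14] is $1/\lambda$, so these statements imply Theorem 2.1 of that paper and both of its corollaries. Since $k\le n$, they also imply its Theorem 2.2, with no restriction on $C$ or $D$.

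### 2.2 The proof of Theorem 2.1

For $A\subseteq V$, let $\rho(v,A)=\min_{a\in A}\rho(v,a)$, with $\rho(v,\emptyset)=\infty$. We write $A-x$ for $A\setminus\{x\}$.

**The cuts around a set:** For nonempty $A$, define

$$N(A,r)=\{v:\rho(v,A)\le r\},\qquad \rho_A(v,w)=|\rho(v,A)-\rho(w,A)|.$$

The triangle inequality gives $\rho_A\le\rho$.

**Lemma 2.1** *For nonempty $A$, we have $S\cdot\text{DEM}(\rho_A)\le\text{CAP}(\rho)$.*

**Proof:** The values of $r$ for which $vw\in\Gamma(N(A,r))$ form an interval of length $\rho_A(v,w)$. Hence

$$\text{DEM}(\rho_A)=\int_0^\infty \text{DEM}(\Gamma(N(A,r)))\,dr, \tag{2}$$

and likewise for capacities. Integrating (1) gives $S\cdot\text{DEM}(\rho_A)\le\text{CAP}(\rho_A)\le\text{CAP}(\rho)$. □

**Deleting one node:** For any $A\subseteq V$, define

$$\varphi_A(s,t)=\min\left\{\tfrac12\rho(s,t),\ \rho(s,A),\ \rho(t,A)\right\}. \tag{3}$$

**Lemma 2.2** *For nonempty $A$ and any nodes $s,t$,*

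$$\sum_{x\in A}\bigl(\varphi_{A-x}(s,t)-\varphi_A(s,t)\bigr)\le\rho_A(s,t).$$

**Proof:** Put $h=\frac12\rho(s,t)$. By symmetry assume $\rho(s,A)\le\rho(t,A)$, and let $a$ be a node of $A$ nearest to $s$. Then $\varphi_A(s,t)=\min\{h,\rho(s,a)\}$, and deleting a node other than $a$ leaves this value unchanged. So only the term $x=a$ can be nonzero.

If $\rho(s,a)\ge h$, then $\varphi_A(s,t)$ is already at its cap $h$, and that term is zero too. Otherwise $\varphi_A(s,t)=\rho(s,A)$, and the triangle inequality gives $\rho(t,a)\ge 2h-\rho(s,a)>h$. Therefore

$$\varphi_{A-a}(s,t)\le\min\{h,\ \rho(t,A-a)\}\le\min\{\rho(t,a),\ \rho(t,A-a)\}=\rho(t,A).$$

The term is thus at most $\rho(t,A)-\rho(s,A)=\rho_A(s,t)$. □

**Deleting all the nodes:** Let $\Phi(A)=\text{DEM}(\varphi_A)$. Then $\Phi(\emptyset)=\frac12\text{DEM}(\rho)$. Also $\Phi(K)=0$, because every demand edge has an endpoint in $K$.

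Set $A_k=K$. For $j=k,\ldots,1$, let $A_{j-1}=A_j-x$, where $x\in A_j$ minimizes $\Phi(A_j-x)$. Sum Lemma 2.2 over the demand edges, weighted by their demands. This shows that the increases in $\Phi$ caused by the $j$ possible deletions from $A_j$ total at most $\text{DEM}(\rho_{A_j})$. The least of them therefore satisfies

$$\Phi(A_{j-1})-\Phi(A_j)\le\frac1j\,\text{DEM}(\rho_{A_j}). \tag{4}$$

Adding these inequalities, we get

$$\frac12\,\text{DEM}(\rho)\le\sum_{j=1}^k\frac1j\,\text{DEM}(\rho_{A_j}). \tag{5}$$

Multiply by $S$ and apply Lemma 2.1 to each term. The result is

$$S\cdot\text{DEM}(\rho)\le 2H_k\,\text{CAP}(\rho), \tag{6}$$

which is the first assertion of Theorem 2.1.

### 2.3 Reading the proof as an algorithm

Compute $A_k,\ldots,A_1$ as above. Among the cuts $\Gamma(N(A_j,r))$ of positive demand, output one of least ratio. For each $j$, only the $n$ radii $r=\rho(v,A_j)$ need be tried. By (5) and (2), at least one of these cuts has positive demand.

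The proof of (6) used (1) only for the sets $N(A_j,r)$. So (6) remains true when $S$ is replaced by the ratio of the output cut. (The same substitution is made in [14]. Here the sets do not depend on $S$, so no search for its value is needed.)

It remains to count operations. At step $j$, find the nearest and second-nearest members of $A_j$ to each node, taking the second distance to be $\infty$ if $j=1$. By the proof of Lemma 2.2, each demand edge contributes to the cost of at most one deletion, and its contribution can now be computed in constant time. Thus $A_{j-1}$ is found with $O(n^2)$ operations.

To evaluate the cuts around $A_j$, sort the nodes by distance from $A_j$ and move them across the cut one at a time. This also takes $O(n^2)$ operations. The total is $O(kn^2)$, and Theorem 2.1 is proved. □

## 3 Two consequences of the argument

Neither result in this section is needed for Theorem 1.1.

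### 3.1 Saving half of the last step

**Theorem 3.1** *In Theorems 1.1 and 2.1 and in Corollaries 2.1 and 2.2, the factor $2H_k$ can be replaced by $2H_k-1$, which is at most $1+2\ln k$.*

**Proof:** Let $A_1=\{a\}$. For any $s,t$,

$$\rho(s,t)\le\rho(s,a)+\rho(t,a)=2\min\{\rho(s,a),\rho(t,a)\}+\rho_{A_1}(s,t).$$

Hence $\varphi_\emptyset-\varphi_{A_1}\le\frac12\rho_{A_1}$, and the right side of (4) can be halved when $j=1$. The coefficients on the right of (5) then sum to $H_k-\frac12$. The rest of the proof is unchanged. □

For $k=1$ the factor is $1$, so we recover the exact max-flow min-cut theorem for one source and any number of sinks.

### 3.2 Embedding a finite metric

Averaging over all deletions, instead of choosing the cheapest, proves Bourgain's theorem [2, 16] with an explicit constant.

**Theorem 3.2** *For $1\le p\le\infty$, every metric space $(V,\rho)$ with $n$ points embeds in $\ell_p$ with distortion at most $2H_n$.*

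**Proof:** Fix $s,t$, and let $\mathbb E_j$ denote the average over all $j$-element subsets $A$ of $V$. Deleting a uniformly chosen element from a uniform $j$-element set leaves a uniform $(j-1)$-element set. So Lemma 2.2 gives

$$\mathbb E_{j-1}\,\varphi_A(s,t)-\mathbb E_j\,\varphi_A(s,t)\le\frac1j\,\mathbb E_j\,\rho_A(s,t).$$

Summed over $j=1,\ldots,n$, the left side is $\frac12\rho(s,t)$.

Let $\mu$ be the distribution that picks $j$ with probability $1/(jH_n)$ and then picks a uniform $j$-element set $A$. Regarding $\rho_A(s,t)$ as a function of $A$, we have

$$\frac{\rho(s,t)}{2H_n}\le\|\rho_A(s,t)\|_{L_1(\mu)}\le\|\rho_A(s,t)\|_{L_p(\mu)}\le\rho(s,t).$$

Thus $v\mapsto(\rho(v,A))_{A\ne\emptyset}$ has distortion at most $2H_n$ in $L_p(\mu)$, which is isometric to $\ell_p^{2^n-1}$. □

## 4 Final remarks

The expander examples of [15] show that the order $\log k$ in Theorem 1.1 cannot be improved. We do not know whether the leading constant in $1+2\ln k$ can be lowered. The argument relies on the symmetry of the metric, and we make no claim for directed networks. The operation count in Theorem 2.1 covers only the passage from a metric to a cut; the linear program of Fact 2.1 must be solved first.

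## References

[1] Y. Aumann and Y. Rabani, "An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm", *SIAM J. Computing 27* (1998), pp. 291-301.

[2] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space", *Israel J. Mathematics 52* (1985), pp. 46-52.

[3] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem", *Proceedings, 12th ACM-SIAM Symposium on Discrete Algorithms* (2001), pp. 8-16.

[4] C. Cao, "A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks", arXiv:2612.40124 (2026).

[5] C. Chekuri, S. Kannan, A. Raja and P. Viswanath, "Multicommodity flows and cuts in polymatroidal networks", arXiv:1110.6832 (2011).

[6] M. Chrobak, C. Kenyon and N. E. Young, "The reverse greedy algorithm for the metric $k$-median problem", *Information Processing Letters 97* (2006), pp. 68-72; arXiv:cs/0504104.

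[7] P. Elias, A. Feinstein and C. E. Shannon, "A note on the maximum flow through a network", *IRE Trans. Information Theory 2* (1956), pp. 117-119.

[8] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics", *J. Computer and System Sciences 69* (2004), pp. 485-497.

[9] L. R. Ford, Jr. and D. R. Fulkerson, *Flows in Networks*, Princeton University Press (1962).

[10] N. Garg, V. V. Vazirani and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications", *SIAM J. Computing 25* (1996), pp. 235-251.

[11] O. Günlük, "A new min-cut max-flow ratio for multicommodity flows", *SIAM J. Discrete Mathematics 21* (2007), pp. 1-15.

[12] T. C. Hu, "Multi-commodity network flows", *Operations Research 11* (1963), pp. 344-360.

[13] M. Iri, "On an extension of the maximum-flow minimum-cut theorem to multicommodity flows", *J. Operations Research Society of Japan 13* (1971), pp. 129-135.

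[14] P. Klein, A. Agrawal, R. Ravi and S. Rao, "Approximation through multicommodity flow", *Proceedings, 31st Symposium on Foundations of Computer Science* (1990), pp. 726-737.

[15] F. T. Leighton and S. Rao, "An approximate max-flow min-cut theorem for uniform multicommodity flow problems with applications to approximation algorithms", *Proceedings, 29th Symposium on Foundations of Computer Science* (1988), pp. 422-431.

[16] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications", *Combinatorica 15* (1995), pp. 215-245.

[17] J. Matoušek and Y. Rabinovich, "On dominated $\ell_1$ metrics", *Israel J. Mathematics 123* (2001), pp. 285-301.

[18] K. Onaga and O. Kakusho, "On feasibility conditions of multicommodity flows in networks", *IEEE Trans. Circuit Theory 18* (1971), pp. 425-429.

[19] S. Plotkin and É. Tardos, "Improved bounds on the max-flow min-cut ratio for multicommodity flows", *Combinatorica 15* (1995), pp. 425-434.

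[20] Y. Rabinovich, "On average distortion of embedding metrics into the line", *Discrete & Computational Geometry 39* (2008), pp. 720-733.

[21] F. Shahrokhi and D. W. Matula, "The maximum concurrent flow problem", *Journal of the ACM 37* (1990), pp. 318-334.
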